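# Empirical processes and monotone rearrangements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a countable class of subgaussian functions, observed at $k$ independent points. We compare it with a one-dimensional model, in which the quantile functions of all members of $F$ are evaluated at the same $k$ uniform variables. Consider any countable family of averages of Lipschitz functions of the observed values, with Lipschitz constants bounded in $r$-th mean for some $r>2$. We show that its suprema in the two models, when finite, differ by $O((\gamma+d)/\sqrt k)$, however rich the family is. Here $\gamma$ and $d$ are the $\gamma_2$ functional and the radius of $F$ in the $\psi_2$ norm. For $r=2$ an extra factor $\sqrt{\log k}$ is necessary and sufficient. Quadratic growth is allowed at the price of a second order term, so the result contains the theorem of Klartag and Mendelson on squares. We also prove a one-sided min-max comparison, which for general classes carries the factor $\sqrt{\log k}$, and give applications to embeddings in arbitrary normed spaces.

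## 1 Introduction

Let $\Gamma$ be a $k\times n$ matrix whose rows are independent copies of a subgaussian vector, and let $T\subset S^{n-1}$. Results of Johnson–Lindenstrauss type describe one feature of the random set $\Gamma T$: the Euclidean lengths of its points. Our aim is to determine, with comparable accuracy, the maximum over $\Gamma T$ of a general functional, such as an arbitrary norm.

We work with classes of functions. Let $\mathbf X=(X_1,\dots,X_k)$ be an independent sample from a probability space $(\Omega,\mu)$, let $F$ be a countable class of real functions on $\Omega$, and write $f(\mathbf X)=(f(X_i))_{i\le k}$. Set $\|f\|_{\psi_2}=\inf\{K>0:\mathbb E\exp(f^2/K^2)\le2\}$.

**Definition 1.1** [19] An increasing sequence $(\mathcal A_s)_{s\ge0}$ of partitions of a metric space $T$ is *admissible* if $|\mathcal A_0|=1$ and $|\mathcal A_s|\le2^{2^s}$. Let $A_s(v)$ be the cell of $\mathcal A_s$ containing $v$, and let $\Delta$ denote the diameter. Then
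$$\gamma_2(T)=\inf\sup_{v\in T}\sum_{s\ge0}2^{s/2}\Delta(A_s(v)),$$
where the infimum is over admissible sequences.

Put $\gamma=\gamma_2(F,\|\cdot\|_{\psi_2})$ and $d=\sup_{f\in F}\|f\|_{\psi_2}$, and assume that $\gamma<\infty$ and $0<d<\infty$. Klartag and Mendelson proved the following.

**Theorem 1.2** [8] *Suppose that $\mathbb Ef^2=1$ for all $f\in F$, that $d\le\beta$ and that $\gamma\le\sqrt k$. If $e^{-c\gamma^2}<\delta<1$, then with probability at least $1-\delta$,*
$$\sup_{f\in F}\Big|\frac1k\sum_{i=1}^kf^2(X_i)-1\Big|\le c(\delta,\beta)\frac{\gamma}{\sqrt k}.$$

The process of squares is now well understood. After the work of Mendelson, Pajor and Tomczak-Jaegermann [13], optimal tail bounds were found by Dirksen [5] and Bednorz [3]; see also [9]. Mendelson [12] replaced $\gamma$ by a smaller functional built from moments. There are versions for $\ell_p$ norms [16, 1], for distribution functions [2], and for a fixed statistic with small first and second differences [11].

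For a gaussian matrix one knows much more. The comparison theorems of Chevet [4] and Gordon [6] reduce maxima and min-max values over $\Gamma T$ to questions about a *single* gaussian vector in $\mathbb R^k$, with an additive error governed by $\gamma_2(T)$. For subgaussian matrices, the majorizing measures theorem gives Chevet's inequality only up to a constant factor in the main term, which is too coarse for almost isometric statements. Such factors also appear in Maurer's chain rule [10]. Universality theorems such as [14] keep the main term in certain problems, but their errors depend on the ambient dimension.

We show that there is a substitute for the single gaussian vector which works for every subgaussian class. Let $Q_f:(0,1)\to\mathbb R$ be the nondecreasing quantile function of $f$, and let $\mathbf U=(U_1,\dots,U_k)$ have independent uniform coordinates. Each vector $Q_f(\mathbf U)$ has the law of $f(\mathbf X)$. However, all these vectors are ordered in the same way, and their joint law depends only on the one-dimensional distributions of the class.

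For $x\in\mathbb R^k$ put $|x|_p=(\frac1k\sum_i|x_i|^p)^{1/p}$. Given $u\in[0,\infty)^k$ and $\lambda\ge0$, let $\mathcal L(u,\lambda)$ consist of the functions
$$\Phi(x)=\frac1k\sum_{i=1}^k\varphi_i(x_i),\qquad|\varphi_i(a)-\varphi_i(b)|\le(u_i+\lambda|a|+\lambda|b|)\,|a-b|.$$
For $2\le r\le\infty$ and $t\ge1$ set
$$\kappa_r=\min\Big\{\sqrt{\tfrac r{r-2}},\sqrt{\log(ek)}\Big\},\qquad\varepsilon=\frac{\gamma+td}{\sqrt k}.$$
Thus $\kappa_\infty=1$ and $\kappa_2=\sqrt{\log(ek)}$. Our main result is the following.

**Theorem 1.3** *Let $2\le r\le\infty$ and $L,\lambda\ge0$. Let $\mathcal P$ be a nonempty countable set of pairs $(f,\Phi)$, where $f\in F$ and $\Phi\in\mathcal L(u,\lambda)$ for some $u$, depending on the pair, with $|u|_r\le L$. Assume that $\sup_{\mathcal P}\Phi(0)<\infty$, and put*
$$S=\sup_{(f,\Phi)\in\mathcal P}\Phi(f(\mathbf X)),\qquad S^*=\sup_{(f,\Phi)\in\mathcal P}\Phi(Q_f(\mathbf U)).$$
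*Then for every $t\ge1$,*
$$\|S-\mathbb ES^*\|_{L_{t^2}}\le C\kappa_r(L+\lambda d+\lambda\varepsilon)\,\varepsilon,\tag{1}$$
*where $C$ is an absolute constant. In particular, with a larger $C$, the right-hand side bounds $|S-\mathbb ES^*|$ with probability at least $1-e^{-t^2}$.*

The comparison is two-sided, the main term has coefficient one, and the complexity of the family of functions $\Phi$ does not enter the error. This freedom allows us to build many functionals as suprema of the $\Phi$'s. They include every convex function which is Lipschitz in $|\cdot|_p$ for some $1\le p\le2$, and every function, convex or not, which is Lipschitz in $|\cdot|_1$. A different functional may be attached to each $f$.

The order of the error is right. For the standard gaussian measure, linear functionals indexed by $T\subset S^{n-1}$ and $\Phi(x)=\frac1k\sum x_i$, one has $\mathbb ES\sim\gamma/\sqrt k$ and $\mathbb ES^*=0$. The factor $\kappa_2$ is needed even for one function (compare [7]). Indeed, let $k\ge2$ and $f=\sqrt{\log k}\,1_A$ with $\mu(A)=1/k$. Then $d\le1$, and $S=\max_if(X_i)/\sqrt k$ corresponds to $r=2$, $L=1$. It takes each of the values $0$ and $\sqrt{(\log k)/k}$ with probability at least $1/4$.

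The same proof gives a counterpart of Gordon's min-max inequality.

**Theorem 1.4** *Assume either that $r=2$, or that $2\le r\le\infty$ and all functions in $F$ have the same distribution. Let $(u_\alpha)$ be a countable family with $|u_\alpha|_r\le L$, and let $\Phi_{f,\alpha}\in\mathcal L(u_\alpha,\lambda)$ be such that $\sup_\alpha\inf_f\Phi_{f,\alpha}(0)$ is finite. Put*
$$I=\inf_{f\in F}\sup_\alpha\Phi_{f,\alpha}(f(\mathbf X)),\qquad I^*=\sup_\alpha\inf_{f\in F}\Phi_{f,\alpha}(Q_f(\mathbf U)).$$
*Then for every $t\ge1$, $\|(\mathbb EI^*-I)_+\|_{L_{t^2}}$ is at most the right-hand side of (1).*

We give three applications. The first says that the conclusion of Theorem 1.2 holds simultaneously for all test functions whose slope grows at most linearly.

**Corollary 1.5** *For $t\ge1$, with probability at least $1-e^{-t^2}$,*
$$\sup_{f\in F}\sup_\varphi\Big|\frac1k\sum_{i=1}^k\varphi(f(X_i))-\mathbb E\varphi(f)\Big|\le C(d\varepsilon+\varepsilon^2),$$
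*where $\varphi$ ranges over all functions with $|\varphi(a)-\varphi(b)|\le(d+|a|+|b|)|a-b|$.*

The single choice $\varphi(a)=a^2$ gives Theorem 1.2, in the optimal form of [5, 3]. For that choice alone we claim nothing new, and we do not treat the heavier tails allowed in [12].

The second application concerns a function chosen after looking at the data. Its values are no longer independent, but the whole vector is close to the quantile transform of an independent sample.

**Corollary 1.6** *Let $\hat f$ be any random element of $F$, possibly depending on $\mathbf X$. On an extension of the probability space there are independent uniform variables $U_1,\dots,U_k$, not necessarily independent of $\hat f$, such that*
$$\mathbb E\,\frac1k\sum_{i=1}^k|\hat f(X_i)-Q_{\hat f}(U_i)|\le C\frac{\gamma+d}{\sqrt k}.$$

The third application, Theorem 4.1, gives an additive estimate for the radius of $\Gamma T$ in an arbitrary norm. When the marginals in the directions of $T$ share one law, it also gives an embedding theorem for that norm.

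The proof changes the order in which the values of the functions are arranged, one level of the chain at a time. Each change is factored into involutions and a remainder of small support. To an involution we apply a discrete form of Schechtman's argument [15], in which one conditions on the midpoint of two vectors and uses symmetry. Cutting the chain at $2^s\sim k$ comes from [8], and the separate treatment of the largest coordinates follows [12].

Below, $c$ and $C$ are positive absolute constants, not necessarily the same at each occurrence, and $a\sim b$ means $cb\le a\le Cb$. Functions act on vectors coordinatewise. The norms $\|\cdot\|_{\ell_p}$ are unnormalized, and $\mathbf W$ always denotes a vector of $k$ independent uniform variables on $(0,1)$.

## 2 Generic chaining

In our chain, a link compares two optimal values over the same cell of a partition. We first record the union bound that we use.

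**Lemma 2.1** *Let $s_0\ge2$. For each $s\ge s_0$, let $\mathcal Z_s$ be a set of at most $2^{2^s}$ random variables with $\|Z\|_{L_{2^s}}\le1$. Then $M=\sup_s\max_{Z\in\mathcal Z_s}|Z|$ satisfies $\|M\|_{L_{2^{s_0-1}}}\le C$.*

**Proof.** Put $m=2^{s_0-1}$. For $x\ge4$,
$$\Pr(M>x)\le\sum_{s\ge s_0}(2/x)^{2^s}\le2(2/x)^{2m}.$$
Integration gives $\mathbb EM^m\le4^m+2$. ∎

Let $(\mathcal A_s)$ be an admissible sequence for a finite set $F$, and let $2\le s_0\le s_1$. The cells of $\mathcal A_{s_0},\dots,\mathcal A_{s_1}$ form a tree under inclusion, once we add a root $o$ which stands for $F$. Cells at different levels count as different vertices.

**Proposition 2.2** *Suppose that each vertex $A$ carries a random real function $Z_A$ on the nonempty subsets of $F$, and that*
$$\|Z_B(B)-Z_A(B)\|_{L_{2^s}}\le\eta_B$$
*whenever $B\in\mathcal A_s$ is a child of $A$. Put $\eta=\max_f\sum_{s=s_0}^{s_1}\eta_{A_s(f)}$. There is a random variable $M$ with $\|M\|_{L_{2^{s_0-1}}}\le C$ and the following properties.*

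1. *If $Z_A(B\cup B')=\max\{Z_A(B),Z_A(B')\}$ for all $A,B,B'$, then $|\max_{B\in\mathcal A_{s_1}}Z_B(B)-Z_o(F)|\le M\eta$.*
2. *If $Z_A(B)\ge Z_A(B')$ for all $A$ and all $B\subset B'$, then $\min_{B\in\mathcal A_{s_1}}Z_B(B)\ge Z_o(F)-M\eta$.*

**Proof.** Lemma 2.1 gives $M$ such that $|Z_B(B)-Z_A(B)|\le M\eta_B$ on every edge. In the first case $Z_A(A)=\max_BZ_A(B)$, where $B$ runs over the children of $A$. Hence
$$\max_B\,(Z_B(B)-M\eta_B)\le Z_A(A)\le\max_B\,(Z_B(B)+M\eta_B).$$
In the second case $Z_B(B)\ge Z_A(A)-M\eta_B$ for every child $B$. Both claims follow by iterating from the root. ∎

## 3 Empirical processes

We now verify the increment condition of Proposition 2.2 and deduce the main theorems. The concentration result we need is Talagrand's convex distance inequality.

**Theorem 3.1** [18] *Let $\xi$ be uniform on $\{-1,1\}^k$. For a nonempty subset $\mathcal D$ of the cube, put*
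$$\operatorname{dist}_c(\xi,\mathcal D)=\sup_{\|z\|_{\ell_2}\le1}\ \min_{\xi'\in\mathcal D}\sum_{i:\,\xi_i\ne\xi_i'}|z_i|.$$
*Then $\Pr(\mathcal D)\Pr(\operatorname{dist}_c(\xi,\mathcal D)\ge x)\le e^{-x^2/4}$ for all $x>0$.*

For $q\ge1$ let $K_q(z)=\min\{\|z'\|_{\ell_1}+\sqrt q\|z''\|_{\ell_2}:z=z'+z''\}$.

**Lemma 3.2** *Let $G:\{-1,1\}^k\to\mathbb R$. Suppose that for every $\xi$ there is a vector $z$ with $K_q(z)\le K$ such that $G(\xi)-G(\xi')\le\sum_{i:\,\xi_i\ne\xi_i'}|z_i|$ for all $\xi'$. Then $\|G(\xi)-G(-\xi)\|_{L_q}\le CK$.*

**Proof.** If $\operatorname{dist}_c(\xi,\{G\le a\})<x$, then $G(\xi)\le a+K(1+x/\sqrt q)$. Therefore
$$\Pr(G\le a)\Pr\big(G>a+K(1+x/\sqrt q)\big)\le e^{-x^2/4}$$
for every $a$. It follows that $G$ deviates from its median by more than $K(1+x/\sqrt q)$ with probability at most $4e^{-x^2/4}$. Integrate this bound, and use that $-\xi$ is also uniform. ∎

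Divide $(0,1)$ into finitely many intervals of equal length, called atoms, and ignore their endpoints. A *step function* is a function which is constant on atoms. A permutation $\sigma$ of the atoms acts on $(0,1)$ by translations and preserves Lebesgue measure. Let $|\sigma|$ be the measure of the set which it moves. For a fixed step function $y$, put $D_\sigma=|y\circ\sigma-y|$.

**Lemma 3.3** *Suppose that $\|D_\sigma\|_{\psi_2}\le\delta$, and let $0\le j_0\le j_1$ be integers. Then $\sigma$ is a composition of the following factors $\rho$:*

*(a) three involutions with $D_\rho\le4\cdot2^{j_0}\delta$;*

*(b) for each $j_0\le j<j_1$, three involutions with $\|D_\rho\|_{\psi_2}\le C\delta$ and $|\rho|\le Ce^{-4^j}$;*

*(c) one permutation with $\|D_\rho\|_{\psi_2}\le C\delta$ and $|\rho|\le Ce^{-4^{j_1}}$.*

**Proof.** Take $\delta=1$. Given $h>0$, assign each atom $i$ to the block $b(i)=\lfloor y(i)/h\rfloor$. Under a permutation $\pi$, the atom $i$ crosses the cut $l\in\mathbb Z$ upwards if $b(i)<l\le b(\pi i)$, and downwards if $b(\pi i)<l\le b(i)$. Each cut has equally many crossings in the two directions.

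*Bounded displacements.* This step is a variant of the known factorization of banded permutations into block diagonal ones (compare [17]). Suppose that $D_\pi\le h$, so that each atom crosses at most one cut. At each cut, pair the atoms crossing upwards with those crossing downwards, and let $\iota$ exchange the members of every pair. Then $D_\iota\le2h$, and $\pi\iota$ preserves the blocks. Every cycle is a product of two reflections, so $\pi\iota$ is a product of two involutions which preserve its cycles. Thus $\pi$ is a product of three involutions with displacements at most $2h$, each fixing the fixed points of $\pi$.

*Shortening.* Now let $\pi$ be arbitrary. Call an atom *long* if it crosses at least two cuts. A long atom has $D_\pi>h$ and crosses at most $2D_\pi/h$ cuts. If the long atoms have an excess of $m$ crossings of some cut in one direction, select $m$ atoms which are not long and cross this cut in the other direction. Let $E$ consist of the long and the selected atoms. Its measure satisfies
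$$|E|\le\frac3h\int_{\{D_\pi>h\}}D_\pi.\tag{2}$$

The crossings made by $E$ are balanced at every cut. Hence $E$ and $\pi(E)$ have equally many atoms in each block. Define $\pi'$ to be $\pi$ outside $E$, and a block preserving bijection from $E$ to $\pi(E)$ on $E$. Then $D_{\pi'}<2h$ and $\pi=\pi'\tau$, where $\tau$ moves only atoms of $E$. For $i\in E$ we have $b(\tau i)=b(\pi i)$, and so $D_\tau\le(D_\pi+h)1_E$.

*Iteration.* Start with $\sigma_{j_1+1}=\sigma$. For $j=j_1,\dots,j_0$, shorten $\sigma_{j+1}$ with $h=2^j$, obtaining $\sigma_{j+1}=\sigma_j\tau_j$ and a set $E_j$. By (2), $|E_{j_1}|\le Ce^{-4^{j_1}}$. For $j<j_1$ we have $D_{\sigma_{j+1}}<2^{j+2}$, and $\sigma_{j+1}=\sigma$ outside $\bigcup_{l>j}E_l$. Thus (2) gives
$$|E_j|\le12\Big(2e^{-4^j}+\sum_{l>j}|E_l|\Big).$$
By downward induction,
$$\sum_{l\ge j}|E_l|\le C\sum_{l\ge j}13^{l-j}e^{-4^l}\le Ce^{-4^j}.$$

We have $\sigma=\sigma_{j_0}\tau_{j_0}\cdots\tau_{j_1}$. Apply the first step to $\sigma_{j_0}$, and to each $\tau_j$ with $j<j_1$, for which $D_{\tau_j}\le5\cdot2^j1_{E_j}$. Since $\|2^j1_{E_j}\|_{\psi_2}\le C$, this gives (a) and (b). The factor in (c) is $\tau_{j_1}$. ∎

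The displacements in Lemma 3.3 are measured with one function $y$, whereas we must control all quantile functions close to $y$. Monotonicity makes this possible, regardless of their number.

**Lemma 3.4** *Let $y$ be nondecreasing on $(0,1)$, with $\|y\|_{L_2}\le\delta\sqrt k$. Let $\mathcal H$ be a finite set of functions $h=Q-y$, where $Q$ is nondecreasing and $\|h\|_{\psi_2}\le\delta$. Then for $1\le m\le k$,*
$$\mathbb E\exp\Big(\frac c{\delta^2}\max_{h\in\mathcal H}\sum_{i=1}^mh^2(W_i)\Big)\le\Big(\frac{Ck}m\Big)^m.\tag{3}$$

**Proof.** Take $\delta=1$, and put $g(w)=\sup\{x\in[0,1-w):y(w+x)\le y(w)+1\}$. For $0<x<1$,
$$\Pr(g(W_1)<x)\le x+\int_0^{1-x}(y(w+x)-y(w))\,dw=x+\int_{1-x}^1y-\int_0^xy\le3\sqrt{kx}.$$
Hence $\mathbb E(kg(W_1))^{-1/4}\le4$.

Let $s_i$ be the distance from $W_i$ to the next point of $\{W_1,\dots,W_m,1\}$ on its right, and let $\ell_i=\min\{s_i,g(W_i)\}$. The intervals $(W_i,W_i+\ell_i)$ are disjoint. On the $i$-th interval, every $h\in\mathcal H$ is at least $h(W_i)-1$. With $z_i=(h(W_i)-1)_+$ we obtain $\sum_i\ell_ie^{z_i^2}\le\int e^{h^2}\le2$. By the arithmetic-geometric mean inequality,
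$$\exp\Big(\sum_iz_i^2\Big)\le\prod_i\frac2{m\ell_i}\le(2e)^m\prod_i\frac1{ms_i}\prod_i\Big(1+\frac1{mg(W_i)}\Big),$$
where we used $\prod_i(1+ms_i)\le e^m$. The right-hand side does not depend on $h$.

The spacings have a Dirichlet distribution, so
$$\mathbb E\prod_i(ms_i)^{-1/4}=m^{-m/4}\,\frac{m!\,\Gamma(3/4)^m}{\Gamma(1+3m/4)}\le C^m,$$
with $\Gamma$ denoting Euler's function in this formula. By independence,
$$\mathbb E\prod_i\Big(1+\frac1{mg(W_i)}\Big)^{1/4}\le(Ck/m)^m.$$
The Cauchy–Schwarz inequality gives $\mathbb E\exp(\frac18\max_h\sum_iz_i^2)\le(Ck/m)^m$. Reflecting the interval and changing signs gives the same bound for $z_i'=(-h(W_i)-1)_+$. Since $h^2(W_i)\le2+2z_i^2+2(z_i')^2$, another application of Cauchy–Schwarz proves (3) with $c=1/32$. ∎

Write $\kappa=\kappa_r$ and $\theta=1/(4\kappa^2)\le1/4$. Let $\|x\|_{(m)}$ be the Euclidean norm of the $m$ coordinates of $x$ which are largest in absolute value. For an integer $1\le q\le k$, define two norms:
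$$\|x\|_{[1]}=\max_{q\le m\le k}\frac{\|x\|_{(m)}}{\sqrt k\,(m/k)^\theta},\qquad\|x\|_{[2]}=\max_{q\le m\le k}\frac{\|x\|_{(m)}}{\sqrt m\,(k/m)^{\theta/2}}.$$

**Lemma 3.5** *These norms have the following properties.*

1. *$\|x\|_{[1]}\le2|x|_r$ and $\|x\|_{[2]}\le|x|_\infty$.*
2. *If $\|h\|_{\psi_2}\le\delta$, the $L_{4q}$ norms of $\|h(\mathbf W)\|_{[1]}$ and $\|h(\mathbf W)\|_{[2]}$ are at most $C\delta$ and $C\kappa\delta$ respectively.*
3. *For $\mathcal H$ as in Lemma 3.4, the $L_{4q}$ norm of $\max_{h\in\mathcal H}\|h(\mathbf W)\|_{[2]}$ is at most $C\kappa\delta$. If $r=2$, the same holds for $\|H(\mathbf W)\|_{[2]}$, where $H=\max_{h\in\mathcal H}|h|$.*
4. *If $a$ has at most $m$ nonzero coordinates and $q\le m\le k$, the coordinatewise product $xa$ satisfies*
$$\|xa\|_{\ell_1}\le\sqrt{km}\,\|x\|_{[1]}\|a\|_{[2]},\qquad K_q(xa)\le3\sqrt{kq}\,(m/k)^{\theta/2}\|x\|_{[1]}\|a\|_{[2]}.$$

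**Proof.** *Part 1.* By Hölder's inequality, $\|x\|_{(m)}\le|x|_r\sqrt k(m/k)^{1/2-1/r}$. Either $\theta\le1/2-1/r$, or $\theta=1/(4\log(ek))$ and $(m/k)^\theta\ge1/2$. This gives the first inequality. The second is immediate.

*Parts 2 and 3.* Suppose that a family satisfies (3); a single function with $\|h\|_{\psi_2}\le\delta$ does. Put $\Lambda_m=\log(ek/m)$. Markov's inequality and a union bound over the $\binom km\le e^{m\Lambda_m}$ sets of coordinates give
$$\Pr\Big(\max_h\|h(\mathbf W)\|_{(m)}^2>Cx\delta^2m\Lambda_m\Big)\le e^{-mx},\qquad x\ge1.$$
The sum of these probabilities over $m\ge q$ is at most $2e^{-qx}$. Therefore
$$\Big\|\max_{q\le m\le k}\max_h\frac{\|h(\mathbf W)\|_{(m)}}{\sqrt{m\Lambda_m}}\Big\|_{L_{4q}}\le C\delta.$$
Now use $\sqrt{m\Lambda_m}\le C\sqrt k(m/k)^{1/4}$ and $\Lambda_m\le\theta^{-1}(k/m)^\theta$.

For $H$, the case $m=1$ of (3) and independence give the exponential moment bound $(Ck)^m$. The same argument then applies with $\Lambda_m=\log(ek)$, which equals $\kappa^2$ when $r=2$.

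*Part 4.* Normalize both norms to be one, and order the coordinates so that $|a_1|\ge|a_2|\ge\cdots$. Cauchy–Schwarz gives the first claim, and also
$$\sum_{i\le q}|x_ia_i|\le\sqrt{kq}\,(q/k)^{\theta/2}.$$
For $l\ge0$ let $J_l=\{i>q:m2^{-(l+1)/\theta}<i\le m2^{-l/\theta}\}$. Then $\sum_{J_l}x_i^2\le k(m/k)^{2\theta}4^{-l}$, and $a_i^2\le(k/m)^\theta2^{l+1}$ on $J_l$. Summing over $l$ gives $\sum_{i>q}x_i^2a_i^2\le4k(m/k)^\theta$, which proves the second claim. ∎

Before applying these lemmas, we reduce the theorems to step functions. We use three elementary facts. First, the monotone coupling minimizes the mean of any convex function of the difference, so
$$\|Q_f-Q_g\|_{\psi_2}\le\|f-g\|_{\psi_2}.\tag{4}$$
Second, by monotonicity,
$$|Q_f(w)|\le\omega(w):=d\sqrt{\log\frac2{\min\{w,1-w\}}},\qquad\|\omega\|_{\psi_2}\le Cd.\tag{5}$$
Third, every $\Phi$ under consideration satisfies
$$|\Phi(x)-\Phi(x')|\le(L+\lambda|x|_2+\lambda|x'|_2)\,|x-x'|_2.\tag{6}$$
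In particular, $S^*$ and $I^*$ are integrable.

All index sets may be taken finite. For Theorem 1.3, exhaust $\mathcal P$ by finite sets, and use monotone convergence and Fatou's lemma. We then discard the functions which occur in no pair. For Theorem 1.4, first exhaust the indices $\alpha$: restricting them decreases $I$, and the restricted values of $\mathbb EI^*$ converge to the full one. Then exhaust $F$: restricting it increases $I^*$, and the restricted values of $I$ converge to the full one. By Jensen's inequality, it now suffices to bound the $L_{t^2}$ norms of $S-S^*$ and $(I^*-I)_+$, with $\mathbf U$ independent of $\mathbf X$.

Next replace $\mu$ by the empirical measure of $N$ independent points. Almost surely, as $N\to\infty$, the joint law of $(f)_{f\in F}$ converges weakly and the quantile functions converge almost everywhere. Also, the $\psi_2$ norms of the members of $F\cup(F-F)$ are eventually at most twice their original values. Thus $(S,S^*)$ and $(I,I^*)$ converge in law. By lower semicontinuity of moments, we may assume that $\mu$ is uniform on $N$ points.

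Finally, realize this space on $(0,1)$ by letting each $f$ depend only on the second digit in base $N$. Each $Q_f$ depends only on the first digit. The two digits are independent, so **we may take $\mathbf X$ uniform on $(0,1)^k$ and $\mathbf U=\mathbf X$**. All functions $f$ and $Q_f$ are now step functions on $N^2$ atoms, and $f=Q_f\circ\sigma_f$ for some permutation $\sigma_f$.

For nonempty $B\subset F$ and $\mathbf w\in(0,1)^k$, define
$$G_B(\mathbf w)=\max_{(f,\Phi)\in\mathcal P,\ f\in B}\Phi(Q_f(\mathbf w))\qquad\text{or}\qquad G_B(\mathbf w)=\max_\alpha\min_{f\in B}\Phi_{f,\alpha}(Q_f(\mathbf w)),$$
for Theorem 1.3 or Theorem 1.4 respectively. Then $G_F(\mathbf X)$ is $S^*$ or $I^*$.

**Lemma 3.6** *Let $y=Q_g$ for some $g\in F$, and let $\delta\ge d/\sqrt k$. Suppose that $\|Q_f-y\|_{\psi_2}\le\delta$ for all $f\in B$, and that $\|y\circ\sigma-y\|_{\psi_2}\le\delta$. Then for every integer $1\le q\le k$,*
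$$\|G_B(\sigma\mathbf W)-G_B(\mathbf W)\|_{L_q}\le C\kappa(L+\lambda d)\,\delta\sqrt{q/k}.$$

**Proof.** Given $\mathbf w$, choose a maximizing pair, or a maximizing index $\alpha$, and let $u$ be its vector of Lipschitz constants. By (5), for every $\mathbf w'$,
$$G_B(\mathbf w)-G_B(\mathbf w')\le\frac1k\sum_i\big(u_i+\lambda\omega(w_i)+\lambda\omega(w_i')\big)\,a(w_i,w_i').\tag{7}$$
For Theorem 1.3, $a(w,w')=|Q_f(w)-Q_f(w')|$, where $f$ belongs to the maximizing pair. For Theorem 1.4, $a(w,w')=\max_{f\in B}|Q_f(w)-Q_f(w')|$. In both cases the choice of $u$ and $a$ does not depend on $\mathbf w'$.

Let $j_0$ be the least integer with $4^{j_0}\ge1/\theta$, and let $j_1$ be the least integer with $j_1\ge j_0$ and $4^{j_1}\ge\log(k/q)$. Factor $\sigma$ by Lemma 3.3. Permutations preserve the law of $\mathbf W$, so it is enough to bound the sum of
$$\nu(\rho)=\|G_B(\rho\mathbf W)-G_B(\mathbf W)\|_{L_q}$$
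over the factors $\rho$.

Fix a factor. Taking maxima over all the choices of $u$ and $a$ in (7), put
$$Y_1=\max_u\|u+\lambda\omega(\mathbf W)+\lambda\omega(\rho\mathbf W)\|_{[1]},\qquad Y_2=\max_a\|a(\mathbf W,\rho\mathbf W)\|_{[2]},$$
and let $m=\max\{q,\#\{i:\rho W_i\ne W_i\}\}$. We claim that
$$\|Y_1\|_{L_{4q}}\le C(L+\lambda d),\qquad\|Y_2\|_{L_{4q}}\le C\kappa\delta,\qquad\|m\|_{L_{2q}}\le C(q+k|\rho|).\tag{8}$$
The first bound follows from (5) and Parts 1 and 2 of Lemma 3.5. The last is the usual moment bound for a binomial variable. For the second, write
$$|Q_f(\rho w)-Q_f(w)|\le|Q_f-y|(\rho w)+|Q_f-y|(w)+D_\rho(w).$$
Part 3 of Lemma 3.5 controls the first two terms. In the setting of Theorem 1.4 we use its assertion about $H$ if $r=2$; otherwise all the laws coincide and these terms vanish. The term $D_\rho$ is controlled by Part 1 for factors of type (a), since $2^{j_0}\le4\kappa$, and by Part 2 for the other factors. This proves (8).

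Put $\nu_0=\kappa(L+\lambda d)\delta\sqrt{q/k}$. The factor of type (c) has $k|\rho|\le Cq$. Apply (7) in both directions, and use Part 4 of Lemma 3.5, Hölder's inequality and (8). This gives
$$\nu(\rho)\le\big\|Y_1Y_2\sqrt{m/k}\big\|_{L_q}\le C\nu_0.$$

Now let $\rho$ be an involution. Take uniform signs $\xi$ independent of $\mathbf W$, and set $W_i^\xi=W_i$ if $\xi_i=1$ and $W_i^\xi=\rho W_i$ otherwise. The pair $(\mathbf W^\xi,\mathbf W^{-\xi})$ has the law of $(\mathbf W,\rho\mathbf W)$. Condition on $\mathbf W$. By (7) and Part 4 of Lemma 3.5, the function $\xi\mapsto G_B(\mathbf W^\xi)$ satisfies the hypothesis of Lemma 3.2 with
$$K=3Y_1Y_2\sqrt{q/k}\,(m/k)^{\theta/2}.$$
Integrating over $\mathbf W$ and using (8), we get
$$\nu(\rho)\le C\nu_0\,(q/k+|\rho|)^{\theta/2}.$$

The three factors of type (a) therefore contribute at most $C\nu_0$. For $j_0\le j<j_1$ we have $q/k<e^{-4^j}$. Hence the factors of type (b) contribute at most $C\nu_0\sum_{j\ge j_0}e^{-\theta4^j/2}\le C\nu_0$. ∎

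**Proof of Theorems 1.3 and 1.4.** Choose an admissible sequence with $\sum_s2^{s/2}\Delta(A_s(f))\le\gamma+d$ for all $f$. For each cell $A$ choose $g_A\in A$, and put
$$\mathbf W^A=\sigma_{g_A}\mathbf X,\qquad\delta_A=\Delta(A)+d/\sqrt k.$$
Thus $g_A(\mathbf X)=Q_{g_A}(\mathbf W^A)$. Let $s_0$ be the least integer with $2^{s_0}\ge4t^2$, and let $s_1=\max\{s_0,\lfloor\log_2k\rfloor\}$. Then $k/2<2^{s_1}\le\max\{k,8t^2\}$.

*The end of the chain.* Write $A(f)=A_{s_1}(f)$, and set
$$R=\max_f|f(\mathbf X)-Q_f(\mathbf W^{A(f)})|_2,\qquad V=\max_{A\in\mathcal A_{s_1}}|\omega(\mathbf W^A)|_2.$$
If a random variable $Y$ satisfies $\mathbb E\exp(ckY^2/\delta^2)\le C^k$, then $\|Y\|_{L_{2^s}}\le C\delta2^{s/2}/\sqrt k$ for all $s\ge s_1$. This applies to:

- $|(g_B-g_A)(\mathbf X)|_2$, with $\delta=\Delta(A)$, where $s>s_1$, $B\in\mathcal A_s$, and $A\in\mathcal A_{s-1}$ contains $B$;
- $\max_{f\in A}|(Q_f-Q_{g_A})(\mathbf W^A)|_2$, with $\delta=\delta_A$, where $A\in\mathcal A_{s_1}$, by (4) and Lemma 3.4 with $m=k$;
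- $|\omega(\mathbf W^A)|_2$, with $\delta=d$, where $A\in\mathcal A_{s_1}$.

Since $F$ is finite, $f-g_{A(f)}$ is a finite sum of links of the first kind. Also $\delta_A2^{s_1/2}\le C(\gamma+td)$ for $A\in\mathcal A_{s_1}$. Lemma 2.1 gives
$$\|R\|_{L_{2t^2}}\le C\varepsilon,\qquad\|V\|_{L_{2t^2}}\le C(d+\varepsilon).\tag{9}$$

Suppose first that $2^{s_0}>k$. Then $d\le C\varepsilon$, and both $|f(\mathbf X)|_2$ and $|Q_f(\mathbf X)|_2$ are at most $R+V+|\omega(\mathbf X)|_2$ for every $f$. This variable has $L_{2t^2}$ norm at most $C\varepsilon$. Both theorems follow from (6), together with $\min\max\ge\max\min$ in the case of Theorem 1.4.

We may therefore assume that $2^{s_0}\le2^{s_1}\le k$. By (6), replacing $f(\mathbf X)$ by $Q_f(\mathbf W^{A(f)})$ changes any $\Phi$ by at most $R'=(L+2\lambda V+\lambda R)R$. In the two respective settings, this gives
$$\Big|S-\max_{A\in\mathcal A_{s_1}}G_A(\mathbf W^A)\Big|\le R',\qquad I\ge\min_{A\in\mathcal A_{s_1}}G_A(\mathbf W^A)-R'.\tag{10}$$
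By (9), $\|R'\|_{L_{t^2}}\le C(L+\lambda d+\lambda\varepsilon)\varepsilon$.

*The beginning of the chain.* Put $\mathbf W^o=\mathbf X$ and $Z_A(B)=G_B(\mathbf W^A)$. Let $B\in\mathcal A_s$ be a child of $A$, with $s_0<s\le s_1$. Then $\mathbf W^B=\sigma\mathbf W^A$ for $\sigma=\sigma_{g_B}\sigma_{g_A}^{-1}$. With $y=Q_{g_A}$, inequality (4) gives $\|Q_f-y\|_{\psi_2}\le\Delta(A)$ for $f\in B$, and
$$\|y\circ\sigma-y\|_{\psi_2}=\|y\circ\sigma_{g_B}-g_A\|_{\psi_2}\le\|y-Q_{g_B}\|_{\psi_2}+\|g_B-g_A\|_{\psi_2}\le2\Delta(A).$$
So Lemma 3.6 applies to this edge, with $\delta=2\delta_A$ and $q=2^s$. It applies to an edge from the root to $B\in\mathcal A_{s_0}$ with $y=Q_{g_B}$, $\delta=2d$ and $q=2^{s_0}$. The hypothesis of Proposition 2.2 therefore holds with
$$\eta\le\frac{C\kappa(L+\lambda d)}{\sqrt k}\max_f\Big(2^{s_0/2}d+\sum_{s_0<s\le s_1}2^{s/2}\delta_{A_{s-1}(f)}\Big)\le C\kappa(L+\lambda d)\varepsilon.$$
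Part 1 of that proposition and (10) prove Theorem 1.3. Part 2 and (10) prove Theorem 1.4. ∎

We return to a general probability space for the two corollaries.

**Proof of Corollary 1.5.** We may assume that $\varphi(0)=0$. By dominated convergence, we may restrict $\varphi$ to a countable symmetric set which is dense for locally uniform convergence. Apply Theorem 1.3 with $\varphi_i=\varphi-\mathbb E\varphi(f)$, $r=\infty$, $L=d$ and $\lambda=1$. It remains to show that $\mathbb ES^*\le Cd^2/\sqrt k$.

Let $H_k$ be the empirical distribution function of $\mathbf U$. The process $(H_k(w)-w)/(1-w)$ is a martingale. Doob's inequality gives $\mathbb E\sup_{w\le x}|H_k(w)-w|\le C\sqrt{x/k}$ for $x\le1/2$. Summing over dyadic $x$ and using symmetry, we see that
$$Y=\sup_{0<w<1}\frac{|H_k(w)-w|}{\min\{w,1-w\}^{1/4}}$$
satisfies $\mathbb EY\le C/\sqrt k$.

For $a\in\mathbb R$, the set $\{Q_f>a\}$ is an interval with endpoints $w$ and $1$, where $\min\{w,1-w\}\le2e^{-a^2/d^2}$. Since $|\varphi'(a)|\le d+2|a|$ almost everywhere, integration by parts yields
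$$S^*\le Y\int_{\mathbb R}(d+2|a|)\big(2e^{-a^2/d^2}\big)^{1/4}\,da\le Cd^2Y.$$
∎

**Proof of Corollary 1.6.** Give $F$ the discrete topology, and consider the lower semicontinuous cost
$$\mathsf c((f,x),\mathbf w)=\frac1k\sum_i\operatorname{dist}\big(x_i,[Q_f(w_i-),Q_f(w_i+)]\big).$$
Since $F$ is countable, for almost every $\mathbf w$ this equals $|x-Q_f(\mathbf w)|_1$ for all $f$ and $x$. By Kantorovich duality [20, Theorem 5.10], the least mean cost of a coupling of $(\hat f,\hat f(\mathbf X))$ with $\mathbf U$ is attained. It equals
$$\sup\big(\mathbb Ea(\hat f,\hat f(\mathbf X))-\mathbb Eb(\mathbf U)\big),$$
where the supremum is over bounded continuous functions with $a(f,x)-b(\mathbf w)\le\mathsf c((f,x),\mathbf w)$.

Given such $a$ and $b$, let $\mathcal P$ consist of the pairs $(f,\ x\mapsto a(f,z)-|x-z|_1)$, with $f\in F$ and $z\in\mathbb Q^k$. Then $S\ge a(\hat f,\hat f(\mathbf X))$ and $S^*\le b(\mathbf U)$ almost surely. Theorem 1.3, with $r=\infty$, $L=t=1$ and $\lambda=0$, gives $\mathbb ES-\mathbb ES^*\le C(\gamma+d)/\sqrt k$. This bounds the least cost, and an optimal coupling can be realized on an extension of the original space. ∎

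## 4 Applications to random embeddings

Let $X$ be a random vector in $\mathbb R^n$ with $\|\langle X,v\rangle\|_{\psi_2}\le\beta\|v\|_{\ell_2}$ for all $v$. Let the rows of the $k\times n$ matrix $\Gamma$ be independent copies of $X$, and write $Q_v$ for the quantile function of $\langle X,v\rangle$.

**Theorem 4.1** *Let $T\subset S^{n-1}$ be countable, let $1\le p\le2$, and let $r$ be the conjugate exponent of $p$. Let $\|\cdot\|$ be a norm on $\mathbb R^k$ with $\|x\|\le L|x|_p$. For $t\ge1$ put $\zeta=CL\beta(\gamma_2(T)+t)/\sqrt k$. Then with probability at least $1-2e^{-t^2}$,*
$$\Big|\sup_{v\in T}\|\Gamma v\|-\mathbb E\sup_{v\in T}\|Q_v(\mathbf U)\|\Big|\le\kappa_r\zeta$$
*and*
$$\inf_{v\in T}\|\Gamma v\|\ge\mathbb E\inf\big\{\|x\|:x\in\operatorname{conv}\{Q_v(\mathbf U):v\in T\}\big\}-\kappa_2\zeta.$$
*If the variables $\langle X,v\rangle$, $v\in T$, have the same distribution, then with the same probability*
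$$\sup_{v\in T}\big|\|\Gamma v\|-\mathbb E\|\Gamma v\|\big|\le\kappa_r\zeta.\tag{11}$$

**Proof.** The class $F=\{\langle\cdot,v\rangle:v\in T\}$ has $\gamma\le\beta\gamma_2(T)$ and $d\le\beta$. Every functional in the dual unit ball has the form $x\mapsto\frac1k\sum z_ix_i$ with $|z|_r\le L$. Apply Theorems 1.3 and 1.4, with $\lambda=0$, to a countable dense set of these functionals. The first theorem gives the first estimate. By the Hahn–Banach theorem, $I^*$ is the distance in $\|\cdot\|$ from the origin to the convex hull of the bounded set $\{Q_v(\mathbf U):v\in T\}$. Since $|z|_2\le|z|_r$, Theorem 1.4 with exponent $2$ gives the second estimate.

If all the laws coincide, Theorem 1.4 applies with exponent $r$. Both main terms then equal $\mathbb E\|\Gamma v\|$, and (11) follows. ∎

The hypothesis of (11) holds for every $T$ when $X$ is rotation invariant. It also holds when the entries of $\Gamma$ are independent copies of a symmetric variable and the vectors of $T$ are signed permutations of one another. An example is any set of vectors with $s$ coordinates equal to $\pm1/\sqrt s$ and the others zero. In these cases, for fixed $p<2$, the estimate has no logarithmic factor, although the norm need not have any symmetries.

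The first estimate is informative for general $T$ as well. Suppose that the entries of $\Gamma$ are independent and identically distributed, and let $T^\downarrow$ be obtained by sorting the coordinates of each vector in $T$. Sorting does not change $Q_v$ and does not increase Euclidean distances, so $\gamma_2(T^\downarrow)\le C\gamma_2(T)$. Applying (1) with $t=1$ to both sets gives
$$\Big|\mathbb E\sup_{v\in T}\|\Gamma v\|-\mathbb E\sup_{v\in T^\downarrow}\|\Gamma v\|\Big|\le C\kappa_rL\beta\,\frac{\gamma_2(T)+1}{\sqrt k}.$$
Up to this error, the radius of $\Gamma T$ depends only on the values of the coordinates of the vectors in $T$, and not on their positions.
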